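# FINITE RESAMPLING PLANS THAT ARE EXACT FOR THE DIRICHLET POSTERIOR ON OCCUPIED PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a Dirichlet process prior $\mathcal D(kF_0)$ is often approximated by putting random weights on the observations and on finitely many draws from $F_0$. We show that the weights and the random number of draws can be chosen, independently of $F_0$ and of the values drawn, so that the resulting law is exactly the posterior law on every partition with an observation in each cell. For fixed $k$ and a sample with $r\to\infty$ distinct values, the least possible expected number of draws is $k\log r+O(\log\log r)$. The same construction gives exact marginal laws for any finite list of quantiles. We also characterize the bounded linear functionals for which one plan can be exact for all $F_0$.

*Key words and phrases:* Bayesian bootstrap, Dirichlet process, gamma process, lower bounds, switching components.

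## 1. Introduction

Muliere and Secchi (1996) extended the bootstraps of Efron (1979) and Rubin (1981) to a Dirichlet prior $\mathcal D(kF_0)$. Their plan draws $m$ points from the predictive distribution and gives them random weights that do not depend on their values. They proved that the laws of quantiles and of suitable linear functionals converge to the posterior laws as $m\to\infty$. For continuous $F_0$ the posterior process has infinitely many atoms, so a passage to the limit looks unavoidable.

We show that it can often be avoided, and we find the cost of avoiding it. Call a finite Borel partition of $\Re$ *occupied* if every cell contains an observation. We construct a single law for the weights and for a finite random number $K$ of draws from $F_0$. It reproduces the posterior law exactly on all occupied partitions, for all $F_0$. If the sample has $r\ge2$ distinct values, the infimum of $E[K]$ over such plans satisfies

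$$k\log(r/2)\ \le\ \inf E[K]\ \le\ k\{\log r+8\log(k+\log r)+C\},\tag{1.1}$$

with $C$ an absolute constant. For continuous $F_0$, the lower bound holds for every finitely supported random distribution that is exact on these partitions, however it is generated.

Earlier finite constructions match some moments or control an error. Hjort (1991) matches the posterior mean and covariance by resampling from the predictive distribution. Ishwaran and Zarepour (2002) study the convergence of sums with symmetric Dirichlet weights. Muliere and Tardella (1998) and Ishwaran and James (2001) control the error of truncated stick-breaking, and Nguyen *et al.* (2024) give upper and lower error bounds for finite approximations with exchangeable weights. The finite measures of Mena *et al.* (2026) recover the process only after averaging over the truncation level. Exact algorithms such as that of Devroye and James (2011) for Dirichlet means inspect the values drawn and serve one given functional. As far as we know, no finitely supported random distribution was known to be exact on all occupied partitions when $F_0$ is continuous.

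Section 2 defines resampling plans and proves the lower bound. Section 3 contains the main construction, which removes all but finitely many jumps of a gamma process. Section 4 applies it to partitions, quantiles and linear functionals, and Section 5 returns to the two examples of Muliere and Secchi.

Throughout, $k>0$ and the sample $x_1,\dots,x_n$, $n\ge1$, are fixed. The sample is numbered so that $x_1,\dots,x_r$ are its distinct values. We identify distribution functions with measures. We write $\delta_x$ for a point mass, $e_i$ for a unit coordinate vector, $(a)_l=a(a+1)\cdots(a+l-1)$ and $H_d=\sum_{j=1}^d1/j$. The letter $C$ denotes absolute constants whose value may change from line to line.

## 2. Resampling plans and a lower bound for their size

Let $F$ have the posterior law $\mathcal D(kF_0+\sum_i\delta_{x_i})$. By Ferguson (1973), we may take $F=\mu/\mu(\Re)$ with

$$\mu=\sum_{i=1}^nV_i\delta_{x_i}+\sum_{j\ge1}J_j\delta_{Y_j}.\tag{2.1}$$

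Here the $V_i$ are i.i.d. standard exponential, the $J_j$ form a Poisson process on $(0,\infty)$ with intensity $ke^{-t}t^{-1}dt$, and the $Y_j$ are i.i.d. with law $F_0$. The three families are independent.

A *resampling plan* is a joint law for a finite integer $K\ge0$ and nonnegative weights $W_1,\dots,W_n,P_1,\dots,P_K$ with sum one. It may depend on $k$ and on the sample, but not on $F_0$. Its output is

$$F^*=\sum_{i=1}^nW_i\delta_{x_i}+\sum_{j=1}^KP_j\delta_{Y_j},$$

where the $Y_j$ are i.i.d. with law $F_0$ and independent of $K$ and the weights. The bootstraps of Efron and Rubin have $K=0$. In the plan of Muliere and Secchi, $K$ is Binomial$(m,k/(n+k))$.

A random distribution $F^*$ is *exact for a functional* $\phi$ if $\phi(F^*)$ and $\phi(F)$ have the same law. It is *exact on a partition* if this holds for the vector of cell probabilities.

*Remark 2.1.* The restriction to occupied partitions is necessary. Suppose $B$ contains no observation and $0<F_0(B)<1$. Then $F(B)>0$ almost surely, whereas every plan has $P[F^*(B)=0]\ge E[(1-F_0(B))^K]>0$.

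**THEOREM 2.1.** *Let $r\ge2$ and let $F_0$ be continuous. Let $F^*$ be any finitely supported random distribution that is exact on all occupied partitions, and let $K$ be the number of its atoms outside the sample. Then*

$$E[K]\ \ge\ kH_{\lfloor(r-1)/2\rfloor}\ \ge\ k\log(r/2),$$

*and $P[K>m]>0$ for every $m$.*

PROOF. Let $P_1,\dots,P_K$ be the masses of these atoms. Let $\{A_j\}$ be a finite Borel partition of the complement of the sample. We shall refine it along a sequence that eventually separates any two points and for which $\max_jF_0(A_j)\to0$.

Fix $1\le l\le r-1$. Define a function $h$ on the sample with range $\{0,\dots,l\}$. Extend it by setting $h=\xi_j$ on $A_j$, where the $\xi_j$ are i.i.d. with a law $p$ on $\{0,\dots,l\}$, independent of $F$ and $F^*$. The level sets of $h$ always form an occupied partition. Hence

$$E\Big[\Big(\int h\,dF^*\Big)^l\Big]=E\Big[\Big(\int h\,dF\Big)^l\Big].\tag{2.2}$$

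The left side equals $E[\xi_1^l]\,E[\sum_jF^*(A_j)^l]$ plus terms that involve only moments of $p$ of order less than $l$. The right side has the same form.

Now take for $p$ the weights $2^{1-l}\binom li$, first on the even $i$ and then on the odd $i$. These two laws have the same moments of order less than $l$ and different moments of order $l$. Subtracting the two versions of (2.2) gives

$$E\Big[\sum_jF^*(A_j)^l\Big]=E\Big[\sum_jF(A_j)^l\Big]=\sum_j\frac{(kF_0(A_j))_l}{(n+k)_l}.$$

On refining the partition we obtain $E[\sum_jP_j^l]=k(l-1)!/(n+k)_l$. If $T$ is an independent Gamma$(n+k,1)$ variable, it follows that

$$E\Big[\sum_{j=1}^Kg(TP_j)\Big]=k\int_0^\infty g(t)\frac{e^{-t}}t\,dt$$

for every polynomial $g$ of degree at most $r-1$ with $g(0)=0$.

We finish with the classical argument from Gauss quadrature. Put $d=\lfloor(r-1)/2\rfloor$ and $g=1-L_d^2$, where $L_d(t)=\sum_{j=0}^d\binom dj(-t)^j/j!$ is the Laguerre polynomial. Then $g\le1$, and $L_d$ is orthogonal to $(1-L_d(t))/t$ for the weight $e^{-t}$. Therefore

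$$E[K]\ge k\int_0^\infty\frac{1-L_d(t)}t\,e^{-t}dt=k\sum_{j=1}^d\binom dj\frac{(-1)^{j+1}}j=kH_d.$$

Moreover $H_d\ge\log(d+1)\ge\log(r/2)$.

For the last assertion, suppose that $K\le m$ almost surely. Let $B$ consist of $x_1$ and of cells $A_j$ selected independently with probability $p$. The partition $\{B,B^c\}$ is occupied. At most $m$ of the $A_j$ carry mass under $F^*$, so $E[F^*(B)^{m+1}]$ is a polynomial in $p$ of degree at most $m$. It equals $E[F(B)^{m+1}]$, which under refinement tends to $(n_1+kp)_{m+1}/(n+k)_{m+1}$, where $n_1$ is the multiplicity of $x_1$. This limit has degree $m+1$, a contradiction. □

## 3. A technique for removing small jumps

A *configuration* consists of a random vector $z\in[0,\infty)^d$ and a finite or countable random family of positive *jumps* $t_j$ with finite sum. Given a probability vector $p$ on $\{1,\dots,d\}$, we *scatter* it by forming

$$z+\sum_jt_je_{\xi_j},$$

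where the $\xi_j$ are i.i.d. with law $p$ and independent of the configuration. Two configurations are *equivalent* if their scattered vectors have the same law for every $p$.

We shall pass to equivalent configurations by adding signed measures with finitely many prescribed projections equal to zero. These are the switching components of tomography (Lorentz (1949)). Perturbations of this kind have been used to imitate the Poisson process on intervals (Szász (1970)). Here they must cancel infinitely many jumps while preserving positivity.

The next lemma gives the estimate needed for positivity. Similar products of rational transforms appear in Newman's (1976) work on Müntz polynomials.

**LEMMA 3.1.** *For $j=1,\dots,d$, let $\lambda_j>0$, $0\le\alpha_j\le1$ and $|\epsilon_j|\le1$. Put $\Lambda=\sum_j\lambda_j$ and*

$$\gamma_j(t)=-(\alpha_j+\epsilon_j)\lambda_je^{-\lambda_jt}I_{[0,\infty)}(t).$$

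*Write the convolution of the $d$ measures $\alpha_j\delta_0+\gamma_j(t)dt$ as $(\prod_j\alpha_j)\delta_0+b(t)dt$, with $b$ continuous on $[0,\infty)$ and zero elsewhere. There is an absolute constant $C_0$ such that*

$$|b(t)-b(t-s)|\le C_0\log(2d)\,\frac{\sqrt{\Lambda s}}{t+s}\qquad(t\ge0,\ 0<s\le1/\Lambda).$$

PROOF. The Fourier transform of the $j$th factor is

$$\beta_j(\omega)=\alpha_j+\hat\gamma_j(\omega)=\frac{\mathrm i\omega\alpha_j-\epsilon_j\lambda_j}{\lambda_j+\mathrm i\omega}.$$

Thus $|\beta_j|\le1$, $|\hat\gamma_j|\le2\lambda_j(\lambda_j^2+\omega^2)^{-1/2}$ and $|\beta_j'|\le2\lambda_j(\lambda_j^2+\omega^2)^{-1}$. For $T\ge\Lambda$, set

$$\mathcal I(T)=\sum_j\int_0^\infty\frac{\lambda_j\min(1,T/\omega)}{\sqrt{\lambda_j^2+\omega^2}}\,d\omega.$$

Split the $j$th integral at $\lambda_j$ and $T$, and use $\sum_j\lambda_j\log(\Lambda/\lambda_j)\le\Lambda\log d$. This gives

$$\mathcal I(T)\le\sum_j\lambda_j\{2+\log(T/\lambda_j)\}\le\Lambda\{2+\log d+\log(T/\Lambda)\}.$$

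Let $b_j$ be the density part of the convolution of the first $j$ factors, with $b_0=0$. Telescoping gives $|\hat b_j(\omega)|\le2\min(1,\Lambda/|\omega|)$. Also

$$b_j=\alpha_jb_{j-1}+\Big(\prod_{i<j}\alpha_i\Big)\gamma_j+\gamma_j*b_{j-1}.$$

Bounding the last term by Fourier inversion and summing over $j$, we get

$$\|b\|_\infty\le2\Lambda+\frac4\pi\mathcal I(\Lambda)\le C\Lambda\log(2d).$$

The function $\tilde b(t)=tb(t)$ is continuous and integrable on $\Re$. Its transform is bounded in modulus by $\sum_j|\beta_j'|$. Since $|1-e^{-\mathrm i\omega s}|\le2\min(1,|\omega|s)$, inversion yields

$$|\tilde b(t)-\tilde b(t-s)|\le\frac4\pi s\,\mathcal I(1/s)\le C\Lambda s\Big\{\log(2d)+\log\frac1{\Lambda s}\Big\}.$$

The result follows from these two bounds, the inequality $\Lambda s\le1$, and the identity

$$(t+s)\{b(t)-b(t-s)\}=\tilde b(t)-\tilde b(t-s)+sb(t)-2sb(t-s).\qquad\square$$

We shall make infinitely many independent corrections, and each needs its own share of the randomness in $z$. Let $Z^{(1)},Z^{(2)},\dots$ be independent, with $Z^{(l)}$ having density proportional to $\exp\{l\min(y,1-y)\}$ on $[0,1]$. Let $\zeta$ be the law of

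$$\sum_{l\ge1}\frac{Z^{(l)}}{l(l+1)}\in[0,1].\tag{3.1}$$

It has a density that is continuous on $\Re$, because the first two terms have bounded densities. For real $\theta$, let $\zeta_\theta$ be the probability law proportional to $e^{-\theta y}\zeta(dy)$. Under this tilt the terms of (3.1) stay independent, and each is tilted in the same way.

**THEOREM 3.1.** *Let $\sigma_i>0$ and $\theta_i\in\Re$ for $i=1,\dots,d$. Put $S=1+\sum_i1/\sigma_i$ and $R=\max_i(\sigma_i+|\theta_i|)$. Consider the configuration in which the $z_i/\sigma_i$ are independent with laws $\zeta_{\theta_i}$, and the jumps form an independent Poisson process with intensity $ke^{-t}t^{-1}dt$. There is an equivalent configuration whose vector lies in $\prod_i[0,\sigma_i]$ and whose number $K$ of jumps satisfies*

$$E[K]\le k\big\{\log S+7\log\big(k+R+\log(2dS)\big)+C\big\}.\tag{3.2}$$

*Its law depends measurably on the $\sigma_i$ and $\theta_i$.*

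PROOF.

*Step 1: independent blocks.* Put $C_1=\max(3,10C_0)$ and

$$N=\lceil k+R+C_1\log(2dS)\rceil\ge2.$$

For $l\ge N$ define

$$s_l=\frac1{Sl^7},\qquad\rho_l(t)=\frac k{l^2(t+s_{l+1})}.$$

The sum $\rho=\sum_{l\ge N}\rho_l$ satisfies $\rho(t)\le k/t$. Hence

$$m_l(t)=\{k/t-\rho(t)\}I_{(s_{l+1},s_l]}(t)$$

is nonnegative, and

$$\frac kt=\sum_{l\ge N}\{m_l(t)+\rho_l(t)\}+\{k/t-\rho(t)\}I_{(s_N,\infty)}(t).$$

The configuration is therefore the superposition of independent *blocks*, indexed by $l\ge N$, and an independent remainder. Superposition means adding the vectors and pooling the jumps. Block $l$ contains the $l$th term of (3.1) in each coordinate, multiplied by $\sigma_i$, and Poisson jumps with intensity $e^{-t}(m_l+\rho_l)dt$. We shall cancel most of the jumps coming from $m_l$, using $\rho_l$ to preserve positivity.

The remainder is left unchanged. Its expected number of jumps is at most

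$$k\int_{s_N}^\infty\frac{e^{-t}}t\,dt\le k(\log S+7\log N+1).\tag{3.3}$$

Set $M_l=\int m_l\,dt$, $\eta_l=\int e^{-t}\rho_l\,dt$ and $\tau_l=\int e^{-t}(m_l+\rho_l)dt$. Since $\log S\le N\le l$,

$$M_l\le\frac{7k}l,\qquad\eta_l\le\frac{Ck(N+\log l)}{l^2},\qquad\tau_l\le\frac{Ck}l.\tag{3.4}$$

*Step 2: a perturbation that scattering cannot detect.* Fix $l\ge N$, and from now on write $z$ for the vector of block $l$. Its $i$th coordinate lies in $[0,a_i]$, where $a_i=\sigma_i/(l(l+1))$, and has density

$$f_i(y)\propto\exp\{-\theta_iy/\sigma_i+\psi_i(y)\},\qquad\psi_i(y)=\frac l{a_i}\min(y,a_i-y).$$

On $[0,a_i]$ put

$$\alpha_i(y)=1-e^{-\psi_i(y)},\qquad g_i(y)=e^y\alpha_i(y)f_i(y),$$

and set $g_i=0$ elsewhere. The function $g_i$ is Lipschitz on $\Re$. Let $\lambda_i=2l^3/\sigma_i$. Because $R\le l$, we have almost everywhere

$$|g_i'(y)|\le\{|1-\theta_i/\sigma_i|+l/a_i\}e^yf_i(y)\le\lambda_ie^yf_i(y).$$

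We may thus write $g_i'(y)=\epsilon_i(y)\lambda_ie^yf_i(y)$ with $|\epsilon_i|\le1$.

On $[0,a_i]\times[0,\infty)$ consider the finite signed measure

$$\pi_i(dy,dt)=g_i(y)\,dy\,\delta_0(dt)-\{\lambda_ig_i(y)+g_i'(y)\}e^{-\lambda_it}\,dy\,dt.$$

Its image under $(y,t)\mapsto y+t$ is zero, since the density of that image at $v$ is

$$g_i(v)-e^{-\lambda_iv}\int_{-\infty}^v\big(e^{\lambda_iy}g_i(y)\big)'dy=0.$$

Call a finite signed measure in $(z,t)$ *invisible* if its image under $(z,t)\mapsto z+te_i$ vanishes for every $i$. Let $\Pi$ be the image of $\pi_1\otimes\cdots\otimes\pi_d$ under $(z_i,t_i)_{i\le d}\mapsto(z,\sum_it_i)$. The vector $z+(\sum_jt_j)e_i$ depends on the pair $(z_i,t_i)$ only through $z_i+t_i$. Integrating that pair first shows that $\Pi$ is invisible. Explicitly,

$$\Pi(dz,dt)=e^{|z|}f(z)\,dz\,\{\alpha(z)\delta_0(dt)+b_z(t)dt\}.$$

Here $|z|=\sum_iz_i$, $f(z)=\prod_if_i(z_i)$ and $\alpha(z)=\prod_i\alpha_i(z_i)$. The function $b_z$ is that of Lemma 3.1, with parameters $\lambda_i$, $\alpha_i(z_i)$ and $\epsilon_i(z_i)$.

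Invisibility is preserved by convolution in $t$, because a shift in $t$ only translates each image. It is also preserved by multiplication by $e^{-|z|-t}$, which is a bounded function of $z+te_i$. Convolve $\Pi$ with $M_l\delta_0-m_l(t)dt$ and multiply by $e^{-\tau_l-|z|-t}$. We obtain the invisible measure

$$e^{-\tau_l}f(z)\,dz\,\big[\alpha(z)M_l\delta_0(dt)+e^{-t}\{D_z(t)-\alpha(z)m_l(t)\}dt\big],\tag{3.5}$$

where

$$D_z(t)=\int\{b_z(t)-b_z(t-s)\}m_l(s)\,ds.$$

For $s\in(s_{l+1},s_l]$ we have $\Lambda s\le2l^{-4}\le1$. Lemma 3.1, (3.4) and the inequality $l\ge10C_0\log(2d)$ give

$$|D_z(t)|\le\frac{7\sqrt2\,C_0\,k\log(2d)}{l^3(t+s_{l+1})}\le\rho_l(t).\tag{3.6}$$

*Step 3: replacement of the blocks.* On the event that block $l$ has at most one jump, describe it by $(z,t)$, with $t=0$ meaning no jump. The restriction of its law to this event is

$$\nu=e^{-\tau_l}f(z)\,dz\,\big[\delta_0(dt)+e^{-t}\{m_l(t)+\rho_l(t)\}dt\big].$$

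Adding (3.5) gives

$$\nu^*=e^{-\tau_l}f(z)\,dz\,\big[\{1+\alpha(z)M_l\}\delta_0(dt)+e^{-t}\{(1-\alpha(z))m_l(t)+\rho_l(t)+D_z(t)\}dt\big].$$

By (3.6), $\nu^*$ is nonnegative. Since $\nu^*-\nu$ is invisible, the two measures have the same mass and the same scattered image for every $p$. Replace $\nu$ by $\nu^*$, and keep the part of the law with two or more jumps. This defines an equivalent block whose vector still lies in $\prod_i[0,a_i]$.

Do this independently for all $l\ge N$. The scattered vector of the superposition is the sum of the independent, nonnegative scattered vectors of its parts, so its law is unchanged. The new vector lies in $\prod_i[0,\sigma_i]$. All the formulas above are measurable in the parameters.

*Step 4: the number of jumps.* Since $|\theta_i|a_i/\sigma_i\le1$,

$$\int(1-\alpha_i)f_i\,dy\le\frac{e\,a_i}{\int_0^{a_i}e^{\psi_i}dy}=\frac{e\,l}{2(e^{l/2}-1)}\le Cle^{-l/2}.$$

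Also $1-\alpha\le\sum_i(1-\alpha_i)$. By (3.4) and (3.6),

$$\nu^*\{t>0\}\le Ckde^{-l/2}+2\eta_l.$$

The part with two or more jumps contributes at most $\tau_l^2$, the second factorial moment of the Poisson count, to the expected number of jumps. The total over all new blocks is therefore at most

$$Ck\sum_{l\ge N}\Big\{de^{-l/2}+\frac{N+\log l}{l^2}+\frac k{l^2}\Big\}\le Ck,$$

because $N\ge2\log d$ and $N\ge k$. Adding (3.3) proves (3.2). □

## 4. Exact bootstrap plans

To apply Theorem 3.1, we find the vector $z$ inside the exponential weights $V=(V_1,\dots,V_n)$ of (2.1).

**LEMMA 4.1.** *Fix $w_1,\dots,w_d\in\Re^n$. Suppose that $V$ can be realized as*

$$V=U+\sum_{j=1}^d\sigma_jZ_jw_j,$$

*where, given the random parameters $(U,\sigma,\theta)$, the $Z_j$ are independent with laws $\zeta_{\theta_j}$. Suppose also that $\sigma_j>0$ and that $U+\sum_j\sigma_jy_jw_j\in(0,\infty)^n$ for all $y\in[0,1]^d$.*

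*Then there is a plan with output $\mu^*/\mu^*(\Re)$ such that, for every $F_0$,*

$$\mathcal L\Big(\int u\,d\mu^*\Big)=\mathcal L\Big(\int u\,d\mu\Big)$$

*whenever $u$ is a vector valued Borel function whose values all lie among the vectors $u_j=\sum_iw_{ji}u(x_i)$, $j\le d$. Conditionally on the parameters, its number of draws satisfies (3.2).*

PROOF. Given the parameters, let $(z^*;J_1^*,\dots,J_K^*)$ be the configuration provided by Theorem 3.1. Put

$$V^*=U+\sum_jz_j^*w_j,\qquad\mu^*=\sum_{i=1}^nV_i^*\delta_{x_i}+\sum_{j=1}^KJ_j^*\delta_{Y_j}.$$

These weights are positive, and their law involves neither $F_0$ nor $u$. Label a draw $Y$ by the least $j$ with $u(Y)=u_j$. The labels are i.i.d. Both integrals then have the form $\sum_iU_iu(x_i)+\sum_jG_ju_j$, where $G$ is the scattered vector of the corresponding configuration. The two configurations are equivalent, so the laws agree. □

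A single exponential variable is easily put in the required form. Let $c_1,\dots,c_a$ be such that $1+\sum_jc_jy_j\in[1/2,2]$ on $[0,1]^a$. Give $(T,Z_1,\dots,Z_a)$ the law proportional to

$$\exp\Big\{-t\Big(1+\sum_jc_jy_j\Big)\Big\}\,dt\,\zeta(dy_1)\cdots\zeta(dy_a),\qquad t>0.$$

Conditioning on the $Z_j$ shows that

$$V_0=T\Big(1+\sum_jc_jZ_j\Big)\tag{4.1}$$

is standard exponential. Moreover $V_0/2\le T\le2V_0$. Given $T$, the $Z_j$ are independent with laws $\zeta_{c_jT}$.

**THEOREM 4.1.** *Let $r\ge2$. There is a resampling plan that is exact on every occupied partition, for every $F_0$, and satisfies*

$$E[K]\le k\{\log r+8\log(k+\log r)+C\}.$$

PROOF. Use (4.1) to write $V_j=T_j(1+Z_j)$ independently for $j\le r$. Apply Lemma 4.1 with $d=r$, $w_j=e_j$, $\sigma_j=\theta_j=T_j$ and $U=(T_1,\dots,T_r,V_{r+1},\dots,V_n)$. If $u$ is the vector of cell indicators of an occupied partition, each of its values is one of $u(x_1),\dots,u(x_r)$. The vectors of cell masses of $\mu^*$ and $\mu$ therefore have the same law. Normalizing them proves exactness.

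For the cost, note that $S\le1+2\sum_{j\le r}1/V_j$ and $R\le4\max_{j\le r}V_j$. Put $L=\log(4r)>2$ and $\beta=1-1/L$. Subadditivity of $x^\beta$ gives

$$E[S^\beta]\le1+2r\,\Gamma(1/L)\le3rL.$$

By Jensen's inequality,

$$E[\log S]\le(1+2/L)\log(3rL)\le\log r+\log L+C.$$

Also $E[R]\le4H_r$, so $E[R+\log(2rS)]\le CL$. Take expectations in (3.2), apply Jensen's inequality again, and use $L\le3\log r$. □

Theorems 2.1 and 4.1 prove (1.1). In particular, the optimal cost is $(1+o(1))k\log r$ whenever $r\to\infty$ and $\log(1+k)=o(\log r)$.

We turn to the two types of functional considered by Muliere and Secchi,

$$\phi_q(F)=\inf\{t:F(t)\ge q\},\qquad\phi_h(F)=\int h\,dF.$$

For quantiles of prescribed orders, the whole law can be reproduced, including its part outside the range of the data. The cost does not grow with $n$.

**THEOREM 4.2.** *Let $Q\subset(0,1)$ be finite. There is a resampling plan that is exact for each $\phi_q$, $q\in Q$, and every $F_0$. It satisfies $E[K]\le k\{7\log(1+k)+C_Q\}$, where $C_Q$ depends only on $Q$.*

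PROOF. Let $v_1,\dots,v_d$ list the number $1$ and the numbers $-q/(1-q)$ and $-(1-q)/q$ for $q\in Q$. Put $\varepsilon=(2\sum_j|v_j|)^{-1}$, and represent $V_1$ by (4.1) with $c_j=\varepsilon v_j$. Apply Lemma 4.1 with

$$w_j=v_je_1,\qquad\sigma_j=\varepsilon T,\qquad\theta_j=c_jT,\qquad U=(T,V_2,\dots,V_n).$$

For $q\in Q$ and $t\in\Re$, take $u=I_{(-\infty,t]}-q$. Whichever value $u(x_1)$ has, both $1-q$ and $-q$ occur among the numbers $v_ju(x_1)$. Hence

$$P[\phi_q(F^*)\le t]=P\Big[\int u\,d\mu^*\ge0\Big]=P\Big[\int u\,d\mu\ge0\Big]=P[\phi_q(F)\le t].$$

Since $V_1/2\le T\le2V_1$, both $E[\log S]$ and $E[R]$ are bounded in terms of $Q$. The bound on $E[K]$ follows from (3.2) and Jensen's inequality. □

*Remark 4.1.* Theorem 4.2 concerns the marginal law of each quantile. It also has a version without data. Take $n=1$ and draw $x_1$ from $F_0$. The weights just constructed do not depend on $x_1$, and the mixture of the laws $\mathcal D(kF_0+\delta_{x_1})$ is $\mathcal D(kF_0)$. Thus, for any Dirichlet process and any finite $Q$, a weighted i.i.d. sample from the base distribution can have exactly the right law for each $\phi_q$, $q\in Q$. Its weights are independent of the draws and its size has finite mean. For this sample, the limit in Theorem 3.1 of Muliere and Secchi (1996) is replaced by an identity.

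**THEOREM 4.3.** *Let $h$ be a bounded, nonconstant Borel function. There is a resampling plan that is exact for $\phi_h$ for every $F_0$ if and only if $h$ has finite range and is not constant on the sample.*

PROOF.

*Sufficiency.* Let $h_1,\dots,h_d$ be the values of $h$. After renumbering, we may assume $h_1=h(x_1)$ and $h_2=h(x_2)$. Put

$$v_j=\frac{h_j-h_1}{h_2-h_1},\qquad w_j=(1-v_j)e_1+v_je_2.$$

For $u=(1,h)$ we have $u_j=(1,h_j)$. It is therefore enough to represent $(V_1,V_2)$ as Lemma 4.1 requires, and we work in the plane of the first two coordinates.

Let $\chi$ be the density of $\sum_jZ_jw_j$ for independent $Z_j$ with law $\zeta$. It is continuous, since $w_1=e_1$ and $w_2=e_2$. It vanishes outside the compact set $\Delta=\{\sum_jy_jw_j:y\in[0,1]^d\}$. Call a *piece* any positive multiple of a function $\chi((\cdot-U)/\sigma)$ with $\sigma>0$ and $U+\sigma\Delta\subset(0,\infty)^2$.

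We claim that the indicator of the quadrant is almost everywhere a countable sum of pieces. By scaling, there is $c>0$ such that every closed square in the quadrant supports a piece that is bounded by one and has integral $c$ times the area of the square. Let $g\ge0$ be continuous with compact support in the quadrant. Choose a lower Riemann sum of $g$ over finitely many squares that captures half of $\int g$. On each square, subtract the corresponding piece multiplied by the minimum of $g$ there. What remains is a function of the same kind, with integral at most $(1-c/2)\int g$. Iteration decomposes $g$ into pieces, and a partition of unity proves the claim.

Multiply this decomposition by the density $e^{-y_1-y_2}$ of $(V_1,V_2)$. The coordinates of each $w_j$ sum to one. Each piece thus becomes a multiple of the density of $U+\sigma\sum_jZ_jw_j$, with the $Z_j$ independent and of law $\zeta_\sigma$. This is the required mixture.

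*Necessity.* Subtracting a constant, assume $h(x_1)=0$. For a nonzero value $c=h(y)$, take $F_0=(\delta_{x_1}+\delta_y)/2$. Then

$$\phi_h(F^*)=A^*+cT^*,\qquad A^*=\sum_iW_ih(x_i),\qquad T^*=\sum_{j\le K}P_j\xi_j,$$

where the $\xi_j$ are independent fair Bernoulli variables. Likewise (2.1) gives $\phi_h(F)=A+cT$. The laws of the two bounded pairs $(A^*,T^*)$ and $(A,T)$ do not depend on $c$. Moreover

$$P[T^*=0]\ge E[2^{-K}]>0=P[T=0].\tag{4.2}$$

If $h$ is constant on the sample, then $A^*=A=0$, and (4.2) rules out exactness. If $h$ has infinite range, exactness makes the polynomials $E[(A^*+cT^*)^l]$ and $E[(A+cT)^l]$ agree at infinitely many $c$, for every $l$. Their leading coefficients then agree. So $T^*$ and $T$ have the same moments and hence the same law, contrary to (4.2). □

## 5. Illustrations

*Example 5.1.* In their first example, Muliere and Secchi observe $x_1=0.1$ and $x_2=0.05$ and study the mean of a distribution on $[0,1]$. By Theorem 4.3, applied to the identity clipped to $[0,1]$, no plan is exact for this mean under all prior guesses on $[0,1]$. Now round the variable to any fixed number of decimal places, at least two. The same theorem provides a plan that is exact for its mean under all prior guesses.

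*Example 5.2.* Their second example concerns the three quartiles, under four different prior guesses. For each $k>0$, Theorem 4.2 gives one law of weights that reproduces the posterior law of each quartile under all four. For $n=r=25$ and $k=5$, exactness on all occupied partitions requires at least $5H_{12}\approx15.5$ draws from $F_0$ on average. Their plan with $m=100$ makes about $16.7$ such draws on average, but Theorem 2.1 shows that no fixed $m$ can give this exactness, whatever the weights.

Our bounds count draws from $F_0$ only. We have not optimized the constants or studied the time needed to generate the weights.
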